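# Playing Sequential Games without Payoffs: Matching an Informed Opponent via Defeat Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated play of a symmetric zero-sum game by a player who sees the moves of past episodes but never a payoff. The player does not know the chance probabilities, while the opponent knows everything. Imitation is known to break even in matrix games, and in Markov games that reduce to a symmetric matrix game at every state. We resolve the general case, where positions may be asymmetric and information imperfect. It includes every finite two-player zero-sum game whose seats are assigned by a coin toss. Our framework, Defeat Sampling, fits its chance model only to episodes that it loses under a surrogate payoff. Unknown dynamics then cost only the log-loss regret of a density estimator. For game trees with $L$ leaves and $T$ episodes, the minimax loss is $\Theta(\min\{T,\sqrt{LT}\})$ with hidden payoffs and $\Theta(L\log(1+T/L))$ with known payoffs. For Markov games with hidden payoffs, $S$ states, $n$ actions and horizon $H$, it is $\Theta(n\sqrt{SHT})$ after a polynomial burn-in. All three rates are attained in polynomial time.

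## 1 Introduction

A newcomer to a competition can often see what a rival does without seeing what anyone earns. Feldman, Kalai and Tennenholtz [8] showed that this information suffices in symmetric matrix games. Their copycat strategy loses $O(n\sqrt T)$ over $T$ rounds, even against an opponent who knows the matrix and knows that it is being copied. Most games, however, unfold over several moves and involve chance. Can a player who knows neither the payoffs nor the dynamics still break even, and at what cost?

Ablin and Cohen [2] raised this question for Markov games and answered it for three notions of symmetry. All three reduce to games in which every state carries a skew-symmetric payoff matrix. This excludes any position where only one player has a consequential move. Backgammon or poker with randomly assigned seats is symmetric in a different way: each position has a mirror image in which the roles are exchanged.

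This form of symmetry creates two difficulties. First, the opponent demonstrates how to play a position only when its mirror image is reached, so the player must plan through unknown dynamics in order to imitate. Second, the opponent can steer play toward the places where the player's model is wrong. Standard analyses pay for model errors in absolute value, which adds a $\sqrt T$ term that grows with the size of the model.

We remove this term by discarding data. The player scores each episode with a surrogate payoff and stores it with a probability that decreases in the score. It fits the model to the stored episodes alone and plays a minimax strategy of the fitted game. The estimate need not be consistent. However, the fitted model predicts that at most half of the episodes will be stored, so an opponent who keeps winning keeps supplying evidence against the model. The total amount of such evidence is bounded by the regret of the estimator.

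Our contributions are the following.

- We bound the loss in any symmetric game by a linear regret over payoffs plus a log-loss regret over chance models (Theorem 1).
- For game trees with imperfect information, we determine the minimax loss up to constants at every $T$, with hidden and with known payoffs (Corollary 1 and Theorem 2).
- For Markov games, we show that unknown transitions add only a logarithmic term to the optimal $n\sqrt{SHT}$ rate. If payoffs are observed, the entire worst-case loss is logarithmic in $T$ (Corollary 2).

## 2 Related Work

Our results connect play without payoffs, learning in unknown games, and deliberately biased estimation.

**Play without payoffs.** The closest works are [8] and [2]. Ablin and Cohen recast the copycat strategy as online gradient descent over surrogate payoffs, following the link between approachability and regret [4, 1]. We use this device unchanged. For per-state symmetric games they obtain $O(n\sqrt{SHT})$ and give a lower bound of the same order. Their strategy needs no transition model, because every surrogate continuation value is zero. That property fails under mirror symmetry, a notion in the spirit of Zinkevich and Balch [20]. Blum and Dutz [5] show how to beat behaviorally biased opponents in matrix games without seeing payoffs.

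**Learning in unknown games.** With observed payoffs, regret against the value of the game is $\tilde O(\sqrt T)$ in matrix games [15] and Markov games [17], even when the opponent's actions are hidden [12]. Without symmetry this order is necessary, since bandits are a special case. Maiti et al. [13] obtain polylogarithmic bounds for matrix games with instance-dependent constants. Müller et al. [14] obtain constant loss in symmetric games when a minimax strategy is supplied. Our logarithmic bounds hold in the worst case and need no such strategy.

**Biased estimation.** Updating only after a failure is familiar from mistake-bound learning [11], and the "win or learn fast" rule [6] adapts faster while losing. Reward-biased likelihood [10] and Feel-Good Thompson sampling [18] tilt an estimate toward models of high value. In our setting every candidate model has value zero, and the bias comes from selecting the sample. Our analysis applies a standard likelihood-ratio supermartingale to that sample.

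## 3 Preliminary

### 3.1 Symmetric Sequential Games

Let $Z$ be the finite set of complete plays of a game, called *records*. We identify a mixed strategy of the player with a function $\mu:Z\to[0,1]$, where $\mu(z)$ is the probability that the strategy agrees with the player's moves in $z$. Strategies $\nu$ of the opponent are represented in the same way. Both strategy sets are compact and convex.

A *model* is a function $c:Z\to[0,1]$ such that $c\mu\nu$ is a probability distribution on $Z$ for all $\mu,\nu$. The true model $c^*(z)$ is the product of the probabilities of the chance moves in $z$, and the record of an episode has law $c^*\mu\nu$. For a payoff function $u:Z\to\mathbb R$, write
$$U(c,u;\mu,\nu)=\sum_{z}c(z)\mu(z)\nu(z)u(z).$$

**Definition 1 (Symmetry).** Let $z\mapsto\bar z$ be an involution of $Z$, and put $\bar f(z)=f(\bar z)$. Call $f$ *even* if $\bar f=f$ and *odd* if $\bar f=-f$. A game is *symmetric* if $\mu\mapsto\bar\mu$ maps the player's strategies onto the opponent's, the model $c^*$ is even, and the player's payoff $u^*$ is odd.

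**Example 1 (Game trees with random seats).** Take any two-player zero-sum game tree with perfect recall and $L$ leaves. Leaf $\ell$ pays $r(\ell)\in[-1,1]$ to the first seat. A fair coin gives the player a seat $i\in\{1,2\}$. The records are the pairs $(i,\ell)$, and the involution switches $i$. The payoffs are $u^*(1,\ell)=r(\ell)$ and $u^*(2,\ell)=-r(\ell)$.

**Example 2 (Mirror-symmetric Markov games).** There are $S$ states, divided into $H$ layers of size at most $W$. The first layer is $\{s_1\}$. At state $s$ the two players choose $a,b\in[n]$ simultaneously. With $x=(s,a,b)$, the player earns $r(x)\in[-1,1]$, and the next state is drawn from a distribution $P(\cdot\mid x)$ on the next layer. An involution $s\mapsto\bar s$ preserves layers. Writing $\bar x=(\bar s,b,a)$, we require
$$r(\bar x)=-r(x),\qquad P(\bar s'\mid\bar x)=P(s'\mid x).$$
A record is $z=(x_1,\dots,x_H)$, and $u^*(z)=\sum_h r(x_h)$. With random seats, any zero-sum Markov game takes this form, at the price of doubling its states and adding one initial state.

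### 3.2 Payoff-Free Play

The player knows the legal moves, the information sets and the involution, but not $c^*$ or $u^*$. In episode $t=1,\dots,T$ it chooses a strategy $\mu_t$. The opponent chooses $\nu_t$ with knowledge of $c^*$, $u^*$, $\mu_t$ and the entire past. After the episode, the player sees the record $z_t$ and nothing else.

**Definition 2 (Loss).** The player's loss is $\mathrm{Loss}_T=-\mathbb E\sum_{t=1}^T u^*(z_t)$.

Information that is private during an episode is thus disclosed afterwards. This cannot be dropped in general. Suppose the first seat sees a private fair bit and wins exactly when its binary action equals that bit plus a fixed secret bit, modulo two. Without disclosure, a perfect opponent's actions reveal nothing about the secret. For a random secret, the player then loses $T/2$.

## 4 Defeat Sampling

The player maintains a surrogate payoff $\theta_t$ and a model $c_t$. The first is trained on all records and the second on a selected subsequence.

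### 4.1 The Two Predictors

Both predictors need guarantees on arbitrary sequences, because the opponent and the selection rule both shape the data.

**Assumption 1.**

(a) There is a compact set $\Theta\ni u^*$ of odd functions $Z\to[-B,B]$. The *payoff predictor* chooses $\theta_t\in\Theta$ from $z_1,\dots,z_{t-1}$, and on every sequence
$$\sum_{t=1}^T\theta_t(z_t)-\min_{u\in\Theta}\sum_{t=1}^T u(z_t)\le R_{\rm pay}.$$

(b) The *model predictor* maps each list of records from the support of $c^*$ to an even model that is positive on that support. For every such list $z_1,\dots,z_m$ with $m\le T$,
$$\sum_{i=1}^m\log\frac{c^*(z_i)}{\hat c_i(z_i)}\le R_{\rm mod},$$
where $\hat c_i$ is the output on $z_1,\dots,z_{i-1}$.

Gradient descent and smoothed empirical frequencies meet these requirements in both examples (Lemma 3).

### 4.2 The Player's Algorithm

**Algorithm 1 (Defeat Sampling).** Start with an empty list $\mathcal D$. For $t=1,\dots,T$:

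1. Obtain $\theta_t$ from the payoff predictor, and obtain $c_t$ by running the model predictor on $\mathcal D$.
2. Play a strategy $\mu_t$ such that $U(c_t,\theta_t;\mu_t,\nu)\ge0$ for all $\nu$.
3. Observe $z_t$ and pass it to the payoff predictor.
4. Append $z_t$ to $\mathcal D$ with probability
$$\beta_t(z_t)=\frac12-\frac{\theta_t(z_t)}{2B}.$$

If the payoff is known and equals $\pm1$, the last step stores exactly the games that the player lost.

## 5 Provable Guarantees for Defeat Sampling

We first show that the fitted game is fair. We then transfer this property to the true dynamics, and finally to the true payoff.

**Safety in the fitted game.** Step 2 can always be carried out.

**Lemma 1.** If $c$ is an even model and $\theta$ is odd, then some $\mu$ satisfies $U(c,\theta;\mu,\nu)\ge0$ for all $\nu$.

*Proof.* For any $\nu$, the function $\bar\nu$ is a strategy of the player, and $c\bar\nu\nu$ is even. Hence $U(c,\theta;\bar\nu,\nu)=0$. This gives $\min_\nu\max_\mu U\ge0$, and the minimax theorem completes the proof. ∎

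**From the fitted model to the true model.** Let $v_t=U(c^*,\theta_t;\mu_t,\nu_t)$ be the expected surrogate payoff under the true dynamics. The next lemma is the central step.

**Lemma 2.** Under Assumption 1, against every opponent,
$$\mathbb E\exp\Big(-\frac1{2B}\sum_{t=1}^T v_t\Big)\le e^{R_{\rm mod}}.$$

*Proof.* Let $\mathbb E_t$ denote expectation given the past and $(\mu_t,\nu_t)$. Put $p=c^*\mu_t\nu_t$ and $q=c_t\mu_t\nu_t$. Both are probability distributions. The definition of $\beta_t$ and Step 2 give
$$\sum_z p(z)\beta_t(z)=\frac12-\frac{v_t}{2B},\qquad \sum_z q(z)\beta_t(z)\le\frac12 .$$

Define $\Lambda_t=c_t(z_t)/c^*(z_t)$ if $z_t$ is stored, and $\Lambda_t=1$ otherwise. On the support of $p$ the strategies cancel, so $c_t/c^*=q/p$. Therefore
$$\mathbb E_t\Lambda_t=\sum_{z:\,p(z)>0}\big[p(z)(1-\beta_t(z))+q(z)\beta_t(z)\big]\le1+\frac{v_t}{2B}\le e^{v_t/(2B)}.$$
The value $v_t$ is determined by the conditioning, so iterating this inequality yields
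$$\mathbb E\prod_{t=1}^T\Lambda_t\,e^{-v_t/(2B)}\le1 .$$
Assumption 1(b), applied to the stored list, gives $\prod_t\Lambda_t\ge e^{-R_{\rm mod}}$ almost surely. The claim follows. ∎

**From the surrogate payoff to the true payoff.** The guarantee of the payoff predictor now gives the main result.

**Theorem 1 (Loss of Defeat Sampling).** Under Assumption 1, against every opponent,
$$\mathrm{Loss}_T\le\mathbb E\max_{u\in\Theta}\Big(-\sum_{t=1}^T u(z_t)\Big)\le R_{\rm pay}+2B\,R_{\rm mod}.$$
If $u^*$ is known, we may take $\Theta=\{u^*\}$ and $R_{\rm pay}=0$. In that case, with probability at least $1-\delta$,
$$-\sum_{t=1}^T U(c^*,u^*;\mu_t,\nu_t)\le2B\big(R_{\rm mod}+\log(1/\delta)\big).$$

*Proof.* By Assumption 1(a), every $u\in\Theta$ satisfies
$$-\sum_t u(z_t)\le R_{\rm pay}-\sum_t\theta_t(z_t).$$
We have $\mathbb E_t\theta_t(z_t)=v_t$. Lemma 2 and Jensen's inequality give $-\mathbb E\sum_t v_t\le2BR_{\rm mod}$, which proves the first claim. The second follows from Lemma 2 and Markov's inequality. ∎

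If Step 2 guarantees only $U\ge-\varepsilon$, the same proof adds $\varepsilon T$ to both bounds. Planning to accuracy $1/T$ therefore costs at most one.

**Explicit rates.** It remains to supply the predictors. In a Markov game we also consider *observed payoffs*. Here the player receives, after each episode, independent signals in $\{\pm1\}$ with means $r(x_1),\dots,r(x_H)$. Exact payoffs can be converted to such signals by randomized rounding. We append the signals to the record and let the involution negate them. Their sum is then a known odd payoff with the same expectation as the original one.

**Lemma 3.** Assumption 1 holds with polynomial-time predictors and the following parameters.

| Setting | $B$ | $R_{\rm pay}$ | $R_{\rm mod}$ |
|---|---|---|---|
| Game trees | $1$ | $\sqrt{LT}$ | $\log\binom{T+L}{L}$ |
| Markov games | $H$ | $n\sqrt{SHT/2}$ | $SWn^2\log(T+1)$ |
| Markov games, observed payoffs | $H$ | $0$ | $SWn^2\log(T+1)$ |

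The proof is in Appendix A. Step 2 is also efficient. In a tree, we solve the sequence-form linear program [16] and use an optimal strategy for each seat. In a Markov game, backward induction solves $S$ matrix games of size $n\times n$.

**Corollary 1 (Game trees).** In Example 1, for every $T$,
$$\mathrm{Loss}_T\le\sqrt{LT}+2\log\binom{T+L}{L}\le5\sqrt{LT}.$$
If the payoffs are known, then $\mathrm{Loss}_T=O\big(L\log(1+T/L)\big)$.

*Proof.* Combine Theorem 1 and Lemma 3 with
$$\log\binom{T+L}{L}\le L\log\Big(1+\frac TL\Big)+T\log\Big(1+\frac LT\Big).$$
Since $\log(1+y)\le\sqrt y$, the right side is at most $2\sqrt{LT}$. It is also at most $L\log(1+T/L)+L$, which proves the second claim for $T\ge L$. For $T<L$, use $\mathrm{Loss}_T\le T\le L\log_2(1+T/L)$. ∎

**Corollary 2 (Markov games).** In Example 2,
$$\mathrm{Loss}_T\le n\sqrt{SHT/2}+2HSWn^2\log(T+1).$$
With observed payoffs, the first term is absent.

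*Proof.* Substitute Lemma 3 into Theorem 1. ∎

The first term dominates once $T\ge8HSW^2n^2\log^2(T+1)$. For shorter runs, Appendix B.1 gives a variant with loss $O\big(Hn\sqrt{SHT\log(2W)}\big)$ at every $T$.

**Remark 1.** Theorem 1 does not depend on the size of the game. Suppose $c^*$ lies in a finite class $\mathcal C$ of even models and $u^*$ lies in a finite class $\mathcal U$ of odd payoffs bounded by one. The Bayes mixture under a uniform prior has $R_{\rm mod}=\log|\mathcal C|$. With exponential weights over $\mathcal U$, we get
$$\mathrm{Loss}_T\le\sqrt{2T\log|\mathcal U|}+2\log|\mathcal C|.$$
The cost of unknown dynamics is then independent of $T$.

**Remark 2.** Symmetry enters only through Lemma 1. In the per-state symmetric games of [2], statewise minimax play satisfies Step 2 under every transition kernel. We may then take $c_t=c^*$ in the analysis, which recovers their bound. In a general-sum symmetric game, Theorem 1 applies to the difference between the two players' payoffs.

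## 6 Lower Bounds

We now show that the rates are optimal. Ablin and Cohen [2, Proposition 1] give the order $n\sqrt{SHT}$ for the expected absolute cumulative value. Part (a) below is a one-sided version that holds at every $T$.

**Theorem 2.** There is a universal constant $\kappa>0$ such that the following holds for every player and every $T$.

(a) Let $n\ge8$ and $S\ge H\ge2$. Some game in Example 2 and some opponent force
$$\mathrm{Loss}_T\ge\kappa\min\{HT,\,n\sqrt{SHT}\}.$$
For $L\ge64$, some tree with at most $L$ leaves and some opponent force $\mathrm{Loss}_T\ge\kappa\min\{T,\sqrt{LT}\}$. Both bounds hold even if the chance probabilities are known.

(b) Let $L\ge18$. Some tree with at most $L$ leaves, known payoffs and unknown chance probabilities, together with some opponent, forces
$$\mathrm{Loss}_T\ge\kappa L\log(1+T/L).$$

In each part we draw the instance at random, and averaging then yields a fixed instance. Part (a) rests on the next lemma, which is proved in Appendix B.2.

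**Lemma 4.** There is a universal $\kappa_0>0$ with the following property. For $n\ge8$ and $N\ge1$, there are a random skew-symmetric $A\in[-1,1]^{n\times n}$ and random actions $b_1,\dots,b_N$ such that
$$\mathbb E\,A(a_t,b_t)\le-\kappa_0\min\{1,n/\sqrt N\}$$
whenever $t\le N$ and $a_t$ is a function of $b_1,\dots,b_{t-1}$ and independent randomness.

We also use one fact about a binomial variable $Y$ with mean $\lambda>0$. For $N=\lceil\lambda\rceil$,
$$\mathbb E\min\{Y,N\}\ge\mathbb E\Big[Y-\frac{Y(Y-1)}{2N}\Big]\ge\lambda-\frac{\lambda^2}{2N}\ge\frac\lambda2.\tag{1}$$
The first inequality holds pointwise. For $Y>N$ it is equivalent to $(Y-N)(Y-N-1)+N(N-1)\ge0$.

*Proof of Theorem 2(a).* A matrix game is a tree with $n^2$ leaves, and seats are irrelevant when the matrix is skew-symmetric. Lemma 4 with $n=\lfloor\sqrt L\rfloor$ and $N=T$ gives the bound for trees.

For Markov games, put $m=\lfloor(S-1)/(H-1)\rfloor$ reachable states in each of layers $2,\dots,H$. Transitions are uniform over these states, the involution on states is the identity, and $s_1$ pays zero. Give each of the $(H-1)m$ states an independent copy of Lemma 4 with $N=\lceil T/m\rceil$. On the $k$-th visit to a state, the opponent plays $b_k$ if $k\le N$, and a minimax strategy of that state's matrix otherwise.

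The state sequence is independent of all the copies. By (1), the loss is at least
$$(H-1)m\cdot\frac{T}{2m}\cdot\kappa_0\min\{1,n/\sqrt N\}.$$
The claim follows from $N\le2\max\{1,T/m\}$, $(H-1)m\ge S/4$ and $H-1\ge H/2$. ∎

*Proof of Theorem 2(b).* Let $m=\lfloor L/18\rfloor$. Chance announces one of $m$ contexts uniformly at random. The two seats simultaneously choose $a,b\in[3]$. Chance then selects a leaf that pays $\pm1$ to the first seat, with mean $A_\alpha(a,b)$. Each context has its own unknown $\alpha\in[-\frac16,\frac16]$, and the skew-symmetric matrix $A_\alpha$ is defined by
$$q^\top A_\alpha y=\pi_\alpha\cdot(q\times y),\qquad \pi_\alpha=\big(\tfrac13+\alpha,\ \tfrac13-\alpha,\ \tfrac13\big).$$
Its entries are at most $1/2$ in absolute value.

By Kuhn's theorem, we may assume that the player draws its action from a distribution $q$ determined by the observed history. Put $e=q-\pi_\alpha$, and let the opponent play
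$$y=\pi_\alpha+\tfrac1{16}\,e\times\mathbf 1 .$$
The entries of $e\times\mathbf 1$ sum to zero and are at most $4/3$ in absolute value. So $y$ is a distribution with entries at least $1/12$. Since $e\cdot\mathbf 1=0$, we have $e\times(e\times\mathbf 1)=-\|e\|^2\mathbf 1$, and hence
$$q^\top A_\alpha y=-\tfrac1{16}\|e\|^2\le-\tfrac1{16}\big(q(1)-\tfrac13-\alpha\big)^2.\tag{2}$$

Draw the parameters independently with density $6\cos^2(3\pi\alpha)$, whose Fisher information is $36\pi^2<356$. Fix a context. Condition on the other parameters and on the sequence of contexts and seats.

Only visits to this context contribute Fisher information about its $\alpha$. On each visit, the opponent's action contributes at most $12\|\partial_\alpha y\|^2=12(2+6/256)<36$. The final chance move contributes at most $4/3$.

The van Trees inequality [9] states that the Bayes squared error of any estimator is at least the reciprocal of the prior information plus the expected data information. It applies here because the likelihood is smooth with fixed finite support, and the prior vanishes at its endpoints. By (2), the $k$-th visit therefore costs at least
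$$\frac{1}{16\,(38(k-1)+356)}\ge\frac1{5696\,k}.$$

Let $Y$ be the number of visits, with mean $\lambda=T/m$, and let $N=\lceil\lambda\rceil$. Concavity and (1) give
$$\mathbb E\sum_{k\le Y}\frac1k\ge\mathbb E\log(1+Y)\ge\frac{\lambda}{2N}\log(1+N)\ge\frac14\log(1+\lambda).$$
Summing over contexts and using $L/36\le m\le L$ completes the proof. ∎

## 7 Conclusion

A player who sees only the records of past episodes can break even, up to sublinear loss, in every finite symmetric game. Hidden payoffs cost order $\sqrt T$, while unknown dynamics cost order $\log T$ when the model is fitted to defeats. For game trees, both costs are determined up to constants at every $T$. For Markov games, the rate with hidden payoffs is determined after a polynomial burn-in. Two finer questions remain open: a gap of $H\sqrt{\log(2W)}$ during that burn-in, and the best coefficient of $\log T$ when payoffs are observed.

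## Appendix A: Verification of Assumption 1

This appendix proves Lemma 3.

**Payoff predictors.** Consider a closed convex set that contains $0$ and lies within distance $\rho$ of it. Suppose the losses are linear with gradients of norm at most $G$. Projected gradient descent, started at $0$ with step $\rho/(G\sqrt T)$, has regret at most $\rho G\sqrt T$ [19].

For trees, use leaf payoffs in $[-1,1]^L$. Each gradient is a signed unit vector, so $\rho=\sqrt L$ and $G=1$.

For Markov games, use the odd arrays in $[-1,1]^{Sn^2}$. On this set the loss $\sum_h\theta(x_h)$ has gradient $\frac12\sum_h(\mathbf e_{x_h}-\mathbf e_{\bar x_h})$. Different layers use different coordinates, so $\rho=n\sqrt S$ and $G=\sqrt{H/2}$.

**The add-one rule.** On an alphabet of size $k$, this rule predicts each symbol with probability proportional to one plus its count so far. To a sequence of length $m$ with counts $m_1,\dots,m_k$, it assigns probability
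$$\binom{m+k-1}{k-1}^{-1}\binom{m}{m_1,\dots,m_k}^{-1}.$$
Any i.i.d. law gives this sequence probability at most the inverse multinomial coefficient. The log-loss regret is therefore at most
$$\log\binom{m+k-1}{k-1}\le(k-1)\log(m+1).\tag{3}$$

**Model predictor for trees.** Ignore seats. For a node $v$, let $L(v)$ be the number of leaves in its subtree, and let $N(v)$ be the number of stored records through it. At a chance node $v$, give each child $v'$ probability
$$\frac{N(v')+L(v')}{N(v)+L(v)}.$$
Together with the fair coin for seats, this defines a positive even model.

For the analysis, apply the same formula at every internal node. The product of the predictions made at $v$ is a Dirichlet mixture of i.i.d. likelihoods. Its regret $\rho_v$ against the best distribution on the children of $v$ is therefore nonnegative. The regret against $c^*$ is at most the sum of $\rho_v$ over chance nodes, and hence at most the sum over all internal nodes.

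Both the predictions and the empirical frequencies telescope along each path from the root to a leaf. So the last sum equals the regret of the add-one rule on the $L$ leaves against their empirical distribution. By (3), it is at most $\log\binom{T+L}{L}$.

**Model predictor for Markov games.** Call $\{x,\bar x\}$ a *class*, and call $\{(x,s'),(\bar x,\bar s')\}$ an *outcome* of that class. A symmetric kernel is equivalent to one distribution over outcomes for each class. Indeed, $P(s'\mid x)$ is the probability of the corresponding outcome, halved when $x=\bar x$ and $s'\ne\bar s'$.

Run the add-one rule separately in each class. The halving cancels in likelihood ratios. There are at most $Sn^2$ classes, each with at most $W$ outcomes, and each occurs at most once in a record. By (3), the regret is at most $Sn^2(W-1)\log(T+1)$.

With observed payoffs, add a binary add-one rule for the signal in each class with $x\ne\bar x$, reversing the sign at $\bar x$. When $x=\bar x$, the signal is known to be fair. This adds at most $Sn^2\log(T+1)$. ∎

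## Appendix B: Theoretical Details

### B.1 Markov Games at Every $T$

**Proposition 1.** In Example 2, a polynomial-time player achieves $\mathrm{Loss}_T=O\big(Hn\sqrt{SHT\log(2W)}\big)$ for every $T$.

*Proof.* Keep the payoff predictor of Appendix A. Given a symmetric kernel $P_t$, compute
$$Q_t(x)=\theta_t(x)+(P_tV_t)(x),\qquad V_t(s)=\operatorname{val}Q_t(s,\cdot,\cdot),$$
with $V_t=0$ after layer $H$. Play a maximin strategy of $Q_t(s,\cdot,\cdot)$ at each state. Since $\operatorname{val}(-M^\top)=-\operatorname{val}M$, backward induction shows that $Q_t$ and $V_t$ are odd. In particular $V_t(s_1)=0$. Also $|V_t|\le H$.

Along the record of episode $t$,
$$\sum_h\theta_t(x_h)=\sum_h\big[Q_t(x_h)-V_t(s_h)\big]+\sum_h\big[V_t(s_{h+1})-(P_tV_t)(x_h)\big].$$
The first sum has nonnegative expectation. Consequently
$$\mathrm{Loss}_T\le R_{\rm pay}+\mathbb E\sum_{t,h}\big((P_t-P)V_t\big)(x_{t,h}).$$

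If $x=\bar x$, let $P_t(\cdot\mid x)$ be uniform. Both $(P_tV_t)(x)$ and $(PV_t)(x)$ then vanish. In every other class, fix a representative $x$, choose $P_t(\cdot\mid x)$ by exponential weights over next states, and define $P_t(\cdot\mid\bar x)$ by symmetry. Use the loss vector $V_t$ after a visit to $x$, and $-V_t$ after a visit to $\bar x$.

The contribution of a class to the sum is exactly its regret against $P(\cdot\mid x)$. With decreasing learning rates, this regret is $O\big(H\sqrt{N\log(2W)}\big)$ after any number $N$ of visits [7, Section 2.3]. There are at most $Sn^2$ classes and $HT$ visits in total, so the Cauchy–Schwarz inequality gives the claim. ∎

### B.2 Proof of Lemma 4

As in repeated games with incomplete information [3], the opponent profits by revealing a martingale slowly. We arrange for it to do so $\Omega(n^2)$ times in succession.

Let $m=\lfloor n/8\rfloor$, $K=\lceil N/m^2\rceil$ and $\epsilon=1/(8\sqrt K)$. Divide time into stages $(i,j)\in[m]^2$ in lexicographic order, each of $K$ rounds.

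**One stage.** Let
$$J=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
Then $J\mathbf 1=0$, and $J^2w=-3w$ whenever $w\perp\mathbf 1$.

Start from $w_0=0$. For $k<K$, put $p_k=(\mathbf 1+Jw_k)/3$ and draw $d_{k+1}\sim p_k$. If $\|w_k\|\le1/2$, set
$$w_{k+1}=w_k+\epsilon(\mathbf e_{d_{k+1}}-p_k).$$
Otherwise set $w_{k+1}=w_k$, and call the walk *frozen* at step $k$.

By induction, $w_k\perp\mathbf 1$ and $\|w_k\|\le\frac12+\frac{\sqrt2}8<\frac1{\sqrt2}$. Hence $p_k$ is a distribution and $(w_k)$ is a martingale. Moreover,
$$Jp_k=-w_k,\qquad \langle w_k,p_k\rangle=0,\qquad \|p_k\|^2=\frac{1+\|w_k\|^2}{3}\le\frac12 .$$
Since $\mathbb E\|w_k\|^2\le K\epsilon^2=1/64$, the walk is frozen at step $k$ with probability at most $1/16$. Given the first $k$ steps, the conditional mean of $w_K(d_{k+1})$ equals that of $w_{k+1}(d_{k+1})$, which is
$$\epsilon\,(1-\|p_k\|^2)\,\mathbb 1\{\text{not frozen}\}\ \ge\ \tfrac\epsilon2\,\mathbb 1\{\text{not frozen}\}.\tag{4}$$

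**The matrix.** Give each stage an independent walk $w^{ij}$, and draw independent fair bits $g_i$ and $g_{ij}$. The actions are $X_{i,\gamma}$ and $Y_{j,\gamma,d}$, where $i,j\in[m]$, $\gamma\in\{0,1\}$ and $d\in[3]$. The remaining $n-8m$ actions are copies of an existing one. Call $X_i:=X_{i,g_i}$ *genuine*. Define a skew-symmetric matrix $M$ as follows.

- $M(X_i,X_{i'})=9\operatorname{sign}(i-i')$. A non-genuine $X$-action scores $-27$ against a genuine one and $0$ against a non-genuine one.
- $M(Y_{j,\gamma,d},Y_{j',\gamma',d'})$ equals $2\operatorname{sign}(j-j')$ if $j\ne j'$, and $J(d,d')$ if $j=j'$.
- $M(Y_{j,\gamma,d},X_{i,\gamma'})$ equals $w^{ij}_K(d)-\epsilon/4\in[-1,1]$ if $\gamma=g_{ij}$, and $-8$ otherwise.

Set $A=M/27$. In round $k+1$ of stage $(i,j)$, a fresh fair coin decides whether $b_t$ is $X_i$ or $Y_{j,g_{ij},d_{k+1}}$.

**The loss of each action.** Let $\mathcal G$ be generated by $g_1,\dots,g_i$, the bits $g_{i'j'}$ of all stages up to and including $(i,j)$, and all walk steps and coins before this round. It determines $b_1,\dots,b_{t-1}$. Put $F(a)=2\,\mathbb E[M(a,b_t)\mid\mathcal G]$. Later bits remain fair given $\mathcal G$, which yields the following bounds.

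| Action $a$ | Upper bound on $F(a)$ |
|---|---|
| $Y_{j,g_{ij},d}$ | $w_k(d)-\epsilon/4+(Jp_k)(d)=-\epsilon/4$ |
| $Y_{j,1-g_{ij},d}$ | $-8+1$ |
| $Y_{j',\gamma,d}$ with $j'<j$ | $1-2$ |
| $Y_{j',\gamma,d}$ with $j'>j$ | $(1-8)/2+2$ |
| $X_i$ | $-\epsilon/4+(\epsilon/2)\,\mathbb 1\{\text{frozen}\}$, by (4) |
| any other $X_{i',\gamma}$ with $i'\le i$ | $-9+8$ |
| $X_{i',\gamma}$ with $i'>i$ | $(9-27)/2+8$ |

Thus $\mathbb E\max_aF(a)\le-\epsilon/4+\epsilon/32\le-\epsilon/8$, and so $\mathbb E\,A(a_t,b_t)\le-\epsilon/432$. Finally, $m\ge n/16$ and $K\le2\max\{1,N/m^2\}$. Hence $\epsilon$ is at least a universal constant times $\min\{1,n/\sqrt N\}$. ∎
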